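# STRUT: Staleness-Timed Relaxation of a Unified State under Adaptive Participation and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated method that remembers absent clients also remembers their gradient noise. If availability reacts to training, some noise is kept longer than the rest and becomes a bias. We show that this defeats TRUSS, a recent method that stores one vector per client and only the model at the server. We introduce *Staleness-Timed Relaxation of a Unified sTate* (STRUT), which controls the bias with one extra scalar per party. Its single client vector also handles late and compressed uploads. For smooth non-convex objectives with $N$ clients, $K$ local steps and $R$ rounds, we prove the stationarity bound

$$O\big((NKT)^{-1/2}+(\sqrt K\,T)^{-2/3}+T^{-1}\big),\qquad T=\frac{R}{(1+\omega)\tau}.$$

Here $\tau$ bounds staleness averaged over clients and rounds, and $\omega$ is the compression variance. Participation and delays may depend on every sample drawn so far, and gradient heterogeneity may be unbounded. The middle term disappears when the schedule ignores the samples. For bounded $\omega$, all three terms are optimal. In the setting of TRUSS, with participation probabilities at least $\delta$, the worst-case factors $\delta^{-2}$ and $\delta^{-7/2}$ in its rate become $\delta^{-1/2}$ and $\delta^{-1}$.

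## 1 Introduction

FedAvg saves communication by letting clients take several gradient steps between exchanges (McMahan et al., 2017). On heterogeneous data these steps drift, and SCAFFOLD corrects them at the price of extra state and traffic (Karimireddy et al., 2020). TRUSS obtains the correction from one vector per client, with FedAvg's traffic and server memory (Anonymous, 2027). For independent participation with deterministic probabilities in $[\delta,\delta_{\max}]$, its Theorem 1 and Corollary 1 bound the mean squared gradient by a constant times

$$\frac{\beta F_0+(\Lambda\delta_{\max}/\delta)\sigma^2}{\sqrt{\delta NKR}}+\frac{\Lambda\beta F_0}{\delta^3R}+\frac{\mathcal E_0}{R}. \tag{1.1}$$

Here $\beta$ is the smoothness, $\sigma^2$ the gradient variance, $F_0$ the initial gap and $\mathcal E_0$ the initial heterogeneity. The factor $\Lambda\ge3$ has order $\delta^{-1/2}$ when $\delta_{\max}=1$.

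That paper leaves open correlated availability, vanishing availability, compression and secure aggregation. Dependence on the history requires a change of algorithm. If a client's probability of returning depends on its previous sample, TRUSS can stay at error $\Omega(\sigma^2)$ forever, even with every probability at least $1/2$ (Proposition 1).

STRUT keeps the local steps of TRUSS and changes the weight of their result. A returning client moves its memory in proportion to the time since its previous visit, up to a cap. Time is read from a scalar clock that advances only as updates arrive. The server needs two sums per round and no client identities, which is the interface of secure aggregation.

Table 1: Settings and costs, in model-sized vectors. Communication is per active client, before compression.

| Method | Participation | Compression | Comm. | Client mem. | Server mem. |
|---|---|---|---|---|---|
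| SCAFFOLD | Uniform | × | 4 | 1 | 2 |
| SCALLION | Uniform | ✓ | 3 | 1 | 2 |
| FedSUM-CR | Any sample-independent sequence | × | 2 | 2 | 2 |
| TRUSS | Independent, probabilities $\ge\delta$ | × | 2 | 1 | 1 |
| **STRUT** | **Adaptive, with late uploads** | ✓ | **2** | **1** | **1** |

**Contributions.**

- **One state for drift, adaptivity and compression.** STRUT attains linear speedup under a mean-staleness condition alone, with the vector memory of TRUSS (Theorem 1 and Corollary 1).
- **A sharper rate in the original setting.** We remove the imbalance factors from (1.1) and replace $\delta^{-3}$ by $\delta^{-1}$ (Corollary 2).
- **No price for the small state.** For bounded $\omega$, unlimited memory and bandwidth improve none of the three main terms (Theorem 2).

## 2 Related work

**Availability and staleness.** MIFA keeps a table of past updates (Gu et al., 2021). For sample-independent schedules, FedSUM has rate $O(\sqrt{(1+\tau_{\rm avg})/(NKR)}+\tau_{\max}/R)$ without a heterogeneity bound (You and Pu, 2025). Both of its parameters refer to the stalest client of each round. Our mean staleness is at most $1+\tau_{\rm avg}$ and can be smaller by a factor of order $N$. Malenia and Ringleader treat computation times that do not depend on the samples (Tyurin and Richtárik, 2023; Maranjyan and Richtárik, 2025).

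**Dependence on the samples.** Su et al. (2023) allow adaptive dropouts under bounded dissimilarity and obtain a non-vanishing error. Dahan et al. (2026) treat data-dependent delays for a common distribution with bounded gradients. We borrow two weighting ideas. FedAWE and FedSWE scale an update by the preceding absence (Xiang et al., 2024, 2026), and ordered momentum discounts a gradient from its issue time (Shi et al., 2024).

**Averaged memories and compression.** Taking the model to be an average of memories goes back to Finito and MISO (Defazio et al., 2014; Mairal, 2015) and, with delays, to Mishchenko et al. (2018). Our potential is the forward–backward envelope used by Latafat et al. (2022), written in memory coordinates. We combine it with perturbed iterates (Mania et al., 2017) and the classical subtraction of filtered noise (Tsitsiklis, 1994). Compressed differences with gain of order $1/(1+\omega)$ come from DIANA (Mishchenko et al., 2019) and are also used by SCALLION (Huang et al., 2024). Our additions are the clock and the estimates that make these ideas work together in one vector under adaptive schedules.

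## 3 Problem setup

We minimize $f=N^{-1}\sum_if_i$, where $f_{\inf}=\inf f>-\infty$. After a translation, training starts at the origin. Put

$$F_0=f(0)-f_{\inf},\qquad \mathcal E_0=\frac1N\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2,\qquad \bar\sigma^2=\frac{\sigma^2}K .$$

All clients are initially idle. In round $r$, each member of a set $\mathcal S^r$ of idle clients starts a *job*. It downloads the server state, makes $K$ oracle calls, emits one message and becomes busy. At the end of the round, the messages of a set $\mathcal A^r$ of busy clients arrive, and these clients become idle. The synchronous model has $\mathcal A^r=\mathcal S^r$.

Each set may depend on everything that precedes its choice. In particular, $\mathcal A^r$ may depend on the samples of round $r$. A schedule is *oblivious* if it is independent of all samples and compression randomness. We set $\chi=0$ for oblivious schedules and $\chi=1$ otherwise.

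**Assumption 1 (Mean staleness).** Let $r-\tau_i^r$ be the starting round of the last job of client $i$ that arrived before round $r$, or $0$ if there is none. For some $\tau\ge1$,

$$\hat\tau:=\frac1{NR}\sum_{i=1}^N\sum_{r=1}^R\tau_i^r\qquad\text{satisfies}\qquad \mathbb P(\hat\tau>\tau)\le\frac\tau R .$$

This permits correlated absences and rounds with zero participation probability.

**Assumption 2 (Gradients and compression).** The oracle $g_i(x)$ is unbiased for $\nabla f_i(x)$ with variance at most $\sigma^2$. The compressor satisfies $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$. Every call uses fresh independent randomness.

**Assumption 3 (Smoothness).** Every $\nabla f_i$ is $\beta$-Lipschitz.

Smoothness gives $\|\nabla f(0)\|^2\le2\beta F_0$. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants only.

## 4 STRUT algorithm

**Algorithm 1** STRUT

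1. **Parameters:** steps $\eta_\ell,\eta_g$ with $h=K\eta_g\eta_\ell$; clock offset $\varepsilon$; gain cap $\bar\alpha$; clock horizon $\Theta$.
2. **Initialize:** server model $x=0$ and clock $c=\varepsilon$; client memories $m_i=0$ and stamps $t_i=0$. The server privately draws $\vartheta$ uniformly from $(0,\Theta]$.
3. **for** $r=1,\dots,R$ **do**
4. &emsp;If $c\ge\vartheta$, **return** $\hat x=x$. Otherwise send $(x,c)$ to $\mathcal S^r$.
5. &emsp;**for all** $i\in\mathcal S^r$ **do**
6. &emsp;&emsp;**if** this is the client's first job (*registration*) **then**
7. &emsp;&emsp;&emsp;Average $K$ gradients at the origin into $\hat g_i$. Set $\Delta_i=-h\hat g_i$ and $\kappa_i=0$.
8. &emsp;&emsp;**else** (*regular job*)
9. &emsp;&emsp;&emsp;Set $y^0=x$ and $d_i=(m_i-x)/h$.
10. &emsp;&emsp;&emsp;For $0\le k<K$, set $y^{k+1}=y^k-\eta_\ell(g_i(y^k)+d_i)$.
11. &emsp;&emsp;&emsp;Set $\kappa_i=c-t_i$, $\alpha_i=\min\{\kappa_i,\bar\alpha\}$ and $\Delta_i=\alpha_i\eta_g\,\mathcal C(y^K-x)$.
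12. &emsp;&emsp;Update $m_i\leftarrow m_i+\Delta_i$ and $t_i\leftarrow t_i+\kappa_i$. Emit $(\Delta_i,\kappa_i)$.
13. &emsp;Server: $(x,c)\leftarrow(x,c)+N^{-1}\sum_{i\in\mathcal A^r}(\Delta_i,\kappa_i)$.
14. **return** $\hat x=0$.

Lines 9–10 are those of TRUSS. The registration message is sent once, uncompressed. Since $\vartheta$ is private, we regard the run as continuing to round $R$ independently of it. Assumption 1 refers to this full run.

**Memory and model updates.** Let $\bar g_i$ average the stochastic gradients of a regular job. Without compression, line 12 reads

$$m_i\leftarrow(1-\alpha_i)m_i+\alpha_i(x-h\bar g_i).$$

TRUSS corresponds to $\alpha_i=1$. The client and the server use the same compressed message. Hence $x$ is exactly the average of the memories as of their last arrivals, and no error buffer is needed.

**Slow start.** The following optional prefix reduces the initialization error. It treats the initial point as a public constant. Let $R_0=\lfloor R/3\rfloor$, and let $r'$ be the round of a client's previous job, or $0$ if there is none.

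- A job in round $r\le R_0$ averages $K$ gradients at the origin into $\bar g$. It adds $-h\bar g\,(r-r')/R_0$ to $m_i$ and emits an empty message.
- The client's first job after round $R_0$ is its registration. It adds one more such term, with weight $(R_0-r')/R_0$, and emits the resulting memory, which we denote by $-h\hat g_i$. The server adds it as in line 13.
- Other jobs up to round $2R_0$ emit empty messages. Algorithm 1 continues from the resulting state for the remaining rounds.

## 5 Correction with a timed memory

### 5.1 Stored noise becomes a martingale

In TRUSS, a sample's influence depends on the absence that follows it, and the schedule can choose that absence after seeing the sample. In STRUT, the noise $n_i$ in a memory evolves as $n_i\leftarrow(1-\alpha_i)n_i+\alpha_i\zeta_i$, where $\zeta_i$ is fresh. For short absences, $1-\alpha_i\approx e^{-\kappa_i}$. Thus $e^{t_i}n_i$ is nearly a martingale under every schedule, and averaging over clients divides its variance by $N$. The remainder is of higher order (Lemma A.4).

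### 5.2 A clock with constant mean age

By line 13, the clock exceeds the average delivered stamp by exactly $\varepsilon$. In clock units, the server's information therefore has mean age $\varepsilon$ in every round. This yields a Hardy-type inequality for all errors that persist during absences or delays (Lemma A.2). Mean staleness is needed only to show that the clock advances (Lemma A.1).

### 5.3 Descent of the memories

With the noise removed, an exact update of any set of memories decreases one common potential (Lemma A.5). So $h$ can have order $1/\beta$ under every schedule. Delays, drift and stored noise enter as errors in this descent.

## 6 Convergence guarantee

Define

$$T=\frac R{(1+\omega)\tau},\qquad V_0=\frac1N\sum_i\mathbb E\|\hat g_i-\nabla f_i(0)\|^2,\qquad H_0=\frac1N\sum_i\pi_i\|\nabla f_i(0)\|^2 ,$$

where $\pi_i$ is the probability that the registration of client $i$ has not arrived when Algorithm 1 begins. With either start, $V_0\le\bar\sigma^2$ and $H_0\le2\beta F_0+\mathcal E_0$.

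**Theorem 1 (STRUT convergence).** *There is a numerical constant $\alpha_0\in(0,1/12]$ with the following property. Let Assumptions 1–3 hold, with $R\ge24\tau$. For any $\lambda\in(0,1]$, run Algorithm 1 with*

$$h=\frac1{11\beta},\quad \bar\alpha=\frac{\alpha_0}{1+\omega},\quad \varepsilon=\lambda\bar\alpha,\quad \eta_g\ge\sqrt{N/\varepsilon},\quad \Theta=\frac{\varepsilon R}{24\tau}.$$

*Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{\beta F_0+V_0/N}{\lambda T}+\frac{\lambda\sigma^2}{NK}+\chi\Big(\frac{\lambda^2\sigma^2}K+\frac{V_0}T\Big)+\frac{\tau H_0}R. \tag{6.1}$$

The parameter $\lambda$ trades descent against noise. The slow start makes the $V_0$ terms negligible.

**Corollary 1 (Rate in communication rounds).** *Under Assumptions 1–3, take*

$$\lambda=\min\Big\{1,\ \Big(\frac{N\beta F_0}{\bar\sigma^2T}\Big)^{1/2},\ \Big(\frac{\beta F_0}{\chi\bar\sigma^2T}\Big)^{1/3}\Big\},$$

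*omitting entries with zero denominator. If $\lambda T<216$, return the origin. Otherwise use the slow start, and set the parameters of Theorem 1 for horizon $R-2R_0$ and staleness $3\tau$. Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\mathcal R_\chi(T)+\frac{\tau\mathcal E_0}R,\qquad \mathcal R_\chi(T):=\sqrt{\frac{\beta F_0\sigma^2}{NKT}}+\chi\Big(\frac{\beta F_0\sigma}{\sqrt K\,T}\Big)^{2/3}+\frac{\beta F_0}T. \tag{6.2}$$

**Corollary 2 (A floor on participation).** *Let Assumptions 2–3 hold in the synchronous model. Suppose each client participates with conditional probability at least $\delta$ given the past. Then Corollary 1 applies with $\tau=2/\delta$, and $\mathcal E_0$ in (6.2) may be replaced by $e^{-\delta R/4}\mathcal E_0$. In particular, under the assumptions of TRUSS, where $\chi=\omega=0$,*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{\beta F_0\sigma^2}{\delta NKR}}+\frac{\beta F_0+e^{-\delta R/4}\mathcal E_0}{\delta R}. \tag{6.3}$$

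The proofs are in Appendix A.

**Remark (Comparison with TRUSS).** The bound (1.1) beats the trivial bound $2\beta F_0$ only if $R\ge\delta^{-3}$. In that range $e^{-\delta R/4}/\delta\le4$, so each term of (6.3) is at most a constant times its counterpart in (1.1). Both results concern a random server iterate. TRUSS samples it uniformly in rounds, and STRUT samples it uniformly in clock time.

**Remark (Uplink size).** Quantization gives $\omega\le1$ with a constant expected number of bits per coordinate, plus one scalar (Alistarh et al., 2017). Regular messages of this size preserve the uncompressed rate.

## 7 Lower bounds

**Proposition 1 (TRUSS under adaptive participation).** *Let $N\ge2$ and $K=1$. There are identical quadratic clients and a synchronous schedule with conditional participation probabilities in $\{1/2,1\}$ for which TRUSS satisfies $\mathbb E\|\nabla f(x^r)\|^2\ge\sigma^2/784$ for every $r$ and every $0<h\le1/(2\beta)$.*

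**Theorem 2 (Optimality).** *Let $N\ge2$, $12\le\tau\le R$ and $\chi\in\{0,1\}$. In sufficiently high dimension, consider any randomized algorithm in the protocol of Section 3, with unlimited memory and message size. There is an instance satisfying Assumptions 2–3, with gap at most $F_0$ and $\mathcal E_0=0$, and a schedule with $\hat\tau\le\tau$ surely, such that*

$$\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\min\{\beta F_0,\ \mathcal R_\chi(R/\tau)\}.$$

*For $\chi=0$ the schedule is deterministic.*

Thus Corollary 1 is minimax optimal for $\omega\lesssim1$ and $\mathcal E_0\lesssim\beta F_0$. Both proofs are in Appendix B.

## 8 Conclusion

A scalar clock lets one vector per client support drift correction, adaptive availability, late uploads and unbiased compression.

The optimality statement is a worst case over schedules, and particular laws such as uniform sampling allow a smaller $R^{-1}$ term. Our lower bound for the middle term uses late uploads, so it does not settle adaptive synchronous schedules. We do not claim that the factor $1+\omega$ is optimal. We count a late message as being in transit and not as client state. The work is theoretical, and its constants have not been tuned.

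## A Convergence analysis

We first study the clock, then bound the noise, and finally combine these estimates with descent. Until $\alpha_0$ is fixed in Section A.6, hidden constants do not depend on it. Note that $\varepsilon\le\min\{\alpha_0,\lambda\}$.

### A.1 Setup and equivalent updates

**History and initialization.** Let $\mathcal F_r$ be the history just before the samples of round $r$, including $\mathcal S^r$. Registration gradients are evaluated at a fixed point, so we draw them in advance and include them in $\mathcal F_1$. Some registrations may have arrived before round 1.

Put $n_i^0=\hat g_i-\nabla f_i(0)$. We use only the following properties, which line 7 satisfies:

- $\mathbb E\langle n_i^0,n_j^0\rangle=0$ for $i\ne j$.
- If $\chi=0$, this identity and $\mathbb E\|n_i^0\|^2\le\bar\sigma^2$ hold conditionally on the schedule.

All second moments below are finite, by induction and the linear growth of the gradients.

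**Clocks.** Write $x^{r-1},c_r$ for the server state at the start of round $r$, with $c_0=0$. Write $m_i^r,t_i^r$ for the client state after round $r$, and put $\bar t^r=N^{-1}\sum_it_i^r$.

Let $a_i^r$ be the starting round of the last *regular* job of client $i$ that arrived before round $r$, or $0$ if there is none. By induction the clock is nondecreasing and every $\kappa_i\ge0$. The delivered increments of client $i$ sum to $c_{a_i^r}$. Therefore

$$\frac1N\sum_i(c_r-c_{a_i^r})=\varepsilon,\qquad \bar t^r\le c_r\le\bar t^{r-1}+\varepsilon. \tag{A.1}$$

We use the two weight sequences $\hat\gamma_r=c_r-c_{r-1}$ and $\gamma_r=\bar t^r-\bar t^{r-1}$. The notation $\mu_r=b_r-b_{r-1}$ stands for either one, with $b_r=c_r$ or $b_r=\bar t^r$. In both cases $b_r$ is $\mathcal F_r$-measurable, and

$$c_r-\varepsilon\le b_r\le c_r,\qquad \frac1N\sum_i(b_r-b_{a_i^r})\le2\varepsilon. \tag{A.2}$$

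The gains of round $r$ satisfy $N^{-1}\sum_i\alpha_i\le\gamma_r$.

**Spans and flights.** Cut $\{1,\dots,R\}$ after each round in which client $i$ starts a regular job. The pieces are its *spans*. Every span ends with a regular job, except the final span, which may be empty. For a span $J$, put

$$\kappa_J=\sum_{r\in J}\hat\gamma_r,\qquad \alpha_J=\min\{\kappa_J,\bar\alpha\}.$$

These are the values used by the job ending $J$. Sums over $J$ range over the spans of all clients.

The *flight* of a regular job is the set of later rounds at whose start its message has not arrived. The flight of a registration is the set of all rounds at whose start it has not arrived, including rounds before it is emitted.

Call a family of intervals, each owned by a client, *admissible* if:

- intervals with the same owner are disjoint, and
- $\min I>a_i^r$ whenever client $i$ owns $I$ and $r\in I$.

A client runs one job at a time, so the spans are admissible, and so are the flights.

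**Noise-free memories.** For a regular job reading $x=x^{r-1}$, define $u$ and $\zeta$ by

$$u=\frac1K\sum_{k<K}\big(\nabla f_i(y^k)-\nabla f_i(x)\big),\qquad \eta_g\mathcal C(y^K-x)=-h\big(\nabla f_i(x)+d_i+u+\zeta\big).$$

Thus $\zeta$ is the averaged oracle noise plus a compression error. Start from $n_i^0$ and $q_i^0=-h\nabla f_i(0)$, and change these vectors only at regular jobs, by

$$n_i^r=(1-\alpha_i)n_i^{r-1}+\alpha_i\zeta,\qquad q_i^r=q_i^{r-1}-\alpha_ihp,\qquad p=\nabla f_i(x)+d_i+n_i^{r-1}+u. \tag{A.3}$$

From registration onward, $m_i^r=q_i^r-hn_i^r$. Define

$$z^r=\frac1N\sum_iq_i^r,\qquad \rho_i^r=\nabla f_i(z^r)+\frac{q_i^r-z^r}h,\qquad w^r=\frac{z^{r-1}-x^{r-1}}h .$$

Since $p=\nabla f_i(x)+(q_i^{r-1}-x)/h+u$, we have

$$\frac1N\sum_i\rho_i^r=\nabla f(z^r),\qquad \|p-\rho_i^{r-1}\|\le\|u\|+2\|w^r\|. \tag{A.4}$$

For $r$ in a span $J$ of client $i$, the vectors $q_i^{r-1}$ and $n_J:=n_i^{r-1}$ are constant. If a job in round $r$ ends $J$, denote its quantities by $p_J,u_J,\zeta_J$, and put $\rho_J=\rho_i^{r-1}$. For the final span, put $p_J=\rho_J=\rho_i^R$ and $u_J=\zeta_J=0$. Define

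$$(P,Q,U,Z)=\mathbb E\frac1N\sum_J\alpha_J\big(\|\rho_J\|^2,\|p_J\|^2,\|u_J\|^2,\|n_J\|^2\big),\qquad X=\mathbb E\frac1N\sum_J\alpha_J^2\|\zeta_J\|^2,$$

and $B=V_0+\lambda\Theta\bar\sigma^2$.

### A.2 The clock

**Lemma A.1 (Clock growth).** *On every run, $\kappa_J\le N\varepsilon$, $\ N^{-1}\sum_J\kappa_J^2\le2\varepsilon c_R$, and $c_R\ge\varepsilon R/(24\hat\tau)$.*

*Proof. Bound the spans in clock time.* If $r$ lies in a span $J$ of client $i$, then $\sum_{l\in J,\,l\le r}\hat\gamma_l\le c_r-c_{a_i^r}$. By (A.1) this is at most $N\varepsilon$, which gives the first claim. It also gives $\kappa_J^2\le2\sum_{r\in J}\hat\gamma_r(c_r-c_{a_i^r})$. Summing and using (A.1) proves the second claim.

*Bound their lengths in rounds.* Cut $\{1,\dots,R\}$ into blocks after every job start of client $i$, including registration. In the $k$th round of a block, $\tau_i^r\ge k$. Hence

$$\sum_{\text{blocks}}(\text{length})^2\le2\sum_r\tau_i^r. \tag{A.5}$$

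Each span consists of at most two blocks. Let $I_J$ be the flight of the job ending $J$, taken to be empty for the final span. These flights lie in distinct blocks. Therefore $N^{-1}\sum_J(|J|+|I_J|)^2\le12R\hat\tau$.

*Compare the two scales.* The age $c_r-c_{a_i^r}$ is at most the sum of $\kappa_J$ over the spans of client $i$ with $r\in J\cup I_J$. By (A.1) and Cauchy–Schwarz,

$$R\varepsilon\le\frac1N\sum_J\kappa_J(|J|+|I_J|)\le\sqrt{2\varepsilon c_R\cdot12R\hat\tau}.\qquad\square$$

**Lemma A.2 (Errors carried by intervals).** *For an admissible family and nonnegative numbers $g_r$ and $v_I$,*

$$\frac1N\sum_I\Big(\sum_{r\in I}\mu_rg_r\Big)^2\le8\varepsilon\sum_r\mu_rg_r^2,\qquad \sum_r\mu_r\Big(\frac1N\sum_{I\ni r}v_I\Big)^2\le\frac{8\varepsilon}N\sum_Iv_I^2 .$$

*Proof.* We adapt the usual proof of Hardy's inequality. Let $k(r,l)=N^{-1}\#\{I:r,l\in I\}$. Admissibility and (A.2) give $\sum_{l\le r}\mu_lk(r,l)\le2\varepsilon$. Because the sets are intervals, $k(r,l)\le k(r,r')$ for $l\le r'\le r$.

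Put $(Ag)_l=\sum_{r\ge l}k(r,l)\mu_rg_r$. In the inner product weighted by $\mu$,

$$\|Ag\|^2\le2\sum_{r'\le r}\mu_r\mu_{r'}g_rg_{r'}\sum_{l\le r'}\mu_lk(r',l)k(r,l)\le4\varepsilon\langle g,Ag\rangle .$$

Thus $\|Ag\|\le4\varepsilon\|g\|$. The left side of the first claim equals $\sum_{r,l}k(r,l)\mu_r\mu_lg_rg_l$, which is at most $2\langle g,Ag\rangle\le8\varepsilon\|g\|^2$.

For the second claim, take $g_r=N^{-1}\sum_{I\ni r}v_I$. Then $\|g\|^2=N^{-1}\sum_Iv_I\sum_{r\in I}\mu_rg_r$. Apply Cauchy–Schwarz and the first claim. □

**Freezing the run.** From now on, suppress all starts and arrivals from the first round with $c_r\ge\Theta$ onward. This leaves $\hat x$ unchanged. It also preserves obliviousness, because the clock is a function of the schedule. Clock increments are at most $\varepsilon\le\Theta$ by (A.1), so

$$c_R\le2\Theta,\qquad \frac1N\sum_J\alpha_J\le2\Theta,\qquad \frac1N\sum_J\alpha_J^2\le\frac1N\sum_J\kappa_J^2\le4\varepsilon\Theta. \tag{A.6}$$

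### A.3 Stored noise and local drift

**Lemma A.3 (Client errors).** *We have $Z+X\lesssim B+\alpha_0Q$ and $U\lesssim B/N+\alpha_0Q$.*

*Proof.* Fix a regular job in round $r$. Drop its indices, write $n=n_i^{r-1}$, and let $\mathbb E_r$ denote expectation given $\mathcal F_r$.

*Bound the fresh noise.* The averaged oracle noise $\zeta'$ is a mean of $K$ martingale differences, so $\mathbb E_r\zeta'=0$ and $\mathbb E_r\|\zeta'\|^2\le\bar\sigma^2$. Given the local path, $\zeta-\zeta'$ is centered, with second moment at most $\omega\|p-n+\zeta'\|^2$. Hence

$$\mathbb E_r\zeta=0,\qquad \mathbb E_r\|\zeta\|^2\le3(1+\omega)\bar\sigma^2+3\omega\big(\mathbb E_r\|p\|^2+\|n\|^2\big). \tag{A.7}$$

The vectors $\zeta$ of different clients are independent given $\mathcal F_r$.

*Contract the stored noise.* We have $\mathbb E_r\|n_i^r\|^2=(1-\alpha)^2\|n\|^2+\alpha^2\mathbb E_r\|\zeta\|^2$. Since $(1+\omega)\alpha\le\alpha_0\le1/12$,

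$$\mathbb E_r\|n_i^r\|^2\le(1-\alpha)\|n\|^2+3(1+\omega)\alpha^2\bar\sigma^2+3\alpha_0\alpha\,\mathbb E_r\|p\|^2. \tag{A.8}$$

Telescope over rounds and average over clients. The terminal energy covers the final spans, and (A.6) gives $Z\le B+3\alpha_0Q$. Then (A.7) gives $X\le\lambda\Theta\bar\sigma^2+3\alpha_0(Q+Z)$. This proves the first claim.

*Bound the drift.* Put $v=\nabla f_i(x)+d_i$ and $Y=\max_k\mathbb E_r\|y^k-x\|^2$. The vector $(x-y^k)/\eta_\ell$ is the sum of $kv$, of $k$ martingale differences, and of $k$ gradient differences. Thus

$$Y\le2(K\eta_\ell)^2(\|v\|^2+\bar\sigma^2)+2(\beta K\eta_\ell)^2Y.$$

Since $(\beta K\eta_\ell)^2\le\varepsilon/(121N)$,

$$\mathbb E_r\|u\|^2\le\beta^2Y\le\frac\varepsilon{30N}(\|v\|^2+\bar\sigma^2).$$

Substitute $v=p-n-u$ and sum with weights $\alpha/N$. This gives $U\le\frac\varepsilon{10N}(Q+Z+U+\Theta\bar\sigma^2)$. Absorb $U$ on the left and use the bound on $Z$. □

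### A.4 Noise at the server

**Lemma A.4 (Model perturbation).** *For both choices of $\mu$,*

$$W_\mu:=\mathbb E\sum_r\mu_r\|w^r\|^2\lesssim\Big(\frac1N+\chi\lambda\Big)B+\varepsilon H_0+\alpha_0Q .$$

*Proof. Separate the undelivered updates.* For the flight $I$ of a regular job ending $J$, put $s_I=\alpha_Jp_J$ and $o_I=\alpha_J(\zeta_J-n_J)$. For a nonempty registration flight, put $s_I=\nabla f_i(0)$ and $o_I=n_i^0$. In both cases the message is $-h(s_I+o_I)$. Therefore

$$w^r=\nu^r-\frac1N\sum_{I\ni r}s_I,\qquad \nu^r:=\frac1N\sum_in_i^{r-1}-\frac1N\sum_{I\ni r}o_I .$$

By Lemma A.2, the sum of the $s_I$ contributes $O(\varepsilon(Q+H_0))$ to $W_\mu$. It remains to bound $\nu^r$.

*Extract a martingale.* Define

$$L^r=\frac1N\sum_ie^{t_i^r}n_i^r,\qquad G_r=\frac1N\sum_{J\ni r}\frac{\alpha_J}{\bar\alpha}\|n_J\|,\qquad M^r=L^0+\sum_{l\le r}\frac{e^{c_l}}N\sum_{\text{regular jobs in round }l}\alpha\zeta .$$

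A job in round $l$ that ends $J$ changes $e^{t_i}n_i$ by

$$e^{c_l}\big[\alpha_J\zeta_J+(1-\alpha_J-e^{-\kappa_J})n_J\big].$$

We claim that $|1-\alpha_J-e^{-\kappa_J}|\le(\alpha_J/\bar\alpha)(1-e^{-\kappa_J})$. If $\kappa_J<\bar\alpha$, the left side is at most $\kappa_J^2/2\le\kappa_J(1-e^{-\kappa_J})$. Otherwise the claim follows from $\bar\alpha\le2(1-e^{-\kappa_J})$.

Also $e^{c_l}(1-e^{-\kappa_J})=\sum_{k\in J}(e^{c_k}-e^{c_{k-1}})$. Summing over the jobs before round $r$ gives

$$e^{-c_r}\|L^{r-1}-M^{r-1}\|\le\widetilde G_r:=e^{-c_r}\sum_{l<r}(e^{c_l}-e^{c_{l-1}})G_l .$$

For $r\in J$, we have $1-e^{t_i^{r-1}-c_r}\le\min\{1,\kappa_J\}\le\alpha_J/\bar\alpha$. So $N^{-1}\sum_in_i^{r-1}$ is within $G_r$ of $e^{-c_r}L^{r-1}$, and

$$\|\nu^r\|\le e^{-c_r}\|M^{r-1}\|+G_r+\widetilde G_r+\frac1N\sum_{I\ni r}\|o_I\|. \tag{A.9}$$

*Bound the martingale.* By (A.2), $\mu_re^{-2c_r}\le e^{-2b_{r-1}}-e^{-2b_r}$. Summation by parts yields

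$$\sum_r\mu_re^{-2c_r}\|M^{r-1}\|^2\le\|M^0\|^2+\sum_{r=1}^{R-1}e^{-2b_r}\big(\|M^r\|^2-\|M^{r-1}\|^2\big).$$

The quantities $b_r$, $c_r$, $M^{r-1}$ and the gains of round $r$ are $\mathcal F_r$-measurable. The fresh noises are conditionally centered and independent. Hence the expectation is at most $(V_0+e^{2\varepsilon}X)/N$.

*Bound the remainders.* Lemma A.2 and $\alpha_J\le\bar\alpha$ give $\mathbb E\sum_r\mu_rG_r^2\le8\lambda Z$. Next, $\sum_{r>l}\mu_re^{-c_r}\le e^{-b_l}\le e^{\varepsilon-c_l}$. The weights defining $\widetilde G_r$ sum to at most one, so Jensen's inequality gives

$$\mathbb E\sum_r\mu_r\widetilde G_r^2\le e^\varepsilon\,\mathbb E\sum_l\hat\gamma_lG_l^2\lesssim\lambda Z .$$

By Lemma A.2, the last term of (A.9) contributes $O(\varepsilon(V_0+X+Z))$. Lemma A.3 now proves the claim for $\chi=1$.

*Use orthogonality when $\chi=0$.* Condition on the schedule, and read all expectations conditionally until the last step. Write $\nu^r=N^{-1}\sum_i\nu_i^r$, where $\nu_i^r$ is the noise in the last delivered memory of client $i$. It is either zero or $n_J$ for a span with $r\in J\cup J^+$, where $J^+$ is the next span, if any.

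The vectors $n_i^0$ and $\zeta_J$ are pairwise orthogonal in $L^2$, and their coefficients are now deterministic. Thus $\mathbb E\|\nu^r\|^2=\bar v_r/N$, where $\bar v_r=N^{-1}\sum_i\mathbb E\|\nu_i^r\|^2$.

Put $v_J=\mathbb E\|n_J\|^2$. Since $v_{J^+}\ge(1-\alpha_J)^2v_J\ge v_J/2$,

$$\sum_r\hat\gamma_r\bar v_r\le\frac3N\sum_J\kappa_Jv_J .$$

By (A.8),

$$(v_{J^+}-\bar\sigma^2)_+\le(1-\alpha_J)(v_J-\bar\sigma^2)_++3\alpha_0\alpha_J\mathbb E\|p_J\|^2 .$$

The initial excess is zero, so $N^{-1}\sum_J\alpha_J(v_J-\bar\sigma^2)_+\le3\alpha_0Q$.

If $\kappa_J\le\bar\alpha$, then $\kappa_Jv_J=\alpha_Jv_J$. Otherwise $\kappa_J\le N\varepsilon=N\lambda\alpha_J$, and

$$\kappa_Jv_J\le\frac{\kappa_J^2\bar\sigma^2}{\bar\alpha}+N\lambda\alpha_J(v_J-\bar\sigma^2)_+ .$$

With (A.6), these bounds give $\sum_r\hat\gamma_r\bar v_r\lesssim Z+\lambda\Theta\bar\sigma^2+N\alpha_0Q$.

To pass to the weights $\gamma$, sum by parts and use $0\le c_r-\bar t^r\le\varepsilon$:

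$$\sum_r(\gamma_r-\hat\gamma_r)\bar v_r\le\varepsilon\sum_{r<R}(\bar v_{r+1}-\bar v_r)_+\le\varepsilon(V_0+X).$$

The last step holds because a registration raises $\mathbb E\|\nu_i^r\|^2$ by $\mathbb E\|n_i^0\|^2$, and a regular arrival raises it by at most $\alpha_J^2\mathbb E\|\zeta_J\|^2$. Divide by $N$, average over the schedule, and apply Lemma A.3. □

### A.5 Analysis of the descent potential

**Lemma A.5 (Memory descent).** *We have $P+Q\lesssim\beta F_0+U+W_\gamma$.*

*Proof. Control the endpoints.* The function $\psi_i(y)=\frac12\|y\|^2-hf_i(y)$ is $\frac{10}{11}$-strongly convex. Its conjugate $\psi_i^*$ is therefore $1.1$-smooth, and $\nabla\psi_i^*$ is the inverse of $\nabla\psi_i$. With $z=N^{-1}\sum_iq_i$, set

$$\Phi(q)=\frac1h\Big(\frac1N\sum_i\psi_i^*(q_i)-\frac12\|z\|^2\Big).$$

The inequality $\psi_i^*(q_i)\ge\langle q_i,z\rangle-\psi_i(z)$ gives $\Phi(q)\ge f(z)\ge f_{\inf}$. Since $q_i^0=\nabla\psi_i(0)$, we have $\psi_i^*(q_i^0)=hf_i(0)$, and so $\Phi(q^0)\le f(0)$.

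*Analyze one update.* Let $v_i=\nabla\psi_i^*(q_i)-z$. Then

$$h\rho_i=q_i-\nabla\psi_i(z)=v_i-h\big(\nabla f_i(z+v_i)-\nabla f_i(z)\big).$$

Hence $\|v_i-h\rho_i\|\le\|v_i\|/11$, which implies $\|v_i-h\rho_i\|\le0.1h\|\rho_i\|$.

Change each $q_i$ by $-\alpha_ihp_i$, with $\alpha_i\in[0,1]$. By smoothness of $\psi_i^*$ and concavity of $-\|z\|^2/2$, the change in $\Phi$ is at most

$$\frac hN\sum_i\alpha_i\big(-\langle\rho_i,p_i\rangle+0.1\|\rho_i\|\|p_i\|+0.55\|p_i\|^2\big).$$

With $e_i=p_i-\rho_i$, the bracket is at most

$$0.5\|e_i\|^2-0.45\|\rho_i\|^2+0.1\|p_i\|^2\le0.7\|e_i\|^2-0.25\|\rho_i\|^2 .$$

*Telescope.* Apply this to rounds $1,\dots,R$, and then to one fictitious update that uses $\alpha_J$ and $p_J=\rho_J$ from the final spans. Let $E=\mathbb EN^{-1}\sum_J\alpha_J\|p_J-\rho_J\|^2$. We obtain $P\le4F_0/h+3E$. Finally, $Q\le2P+2E$, and (A.4) gives $E\le2U+8W_\gamma$. □

**Lemma A.6 (From residuals to gradients).** *We have $\mathbb E\sum_r\hat\gamma_r\|\nabla f(z^{r-1})\|^2\lesssim P+Q$.*

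*Proof.* Put $\ell_J=h^{-1}\sum_{r\in J}\|z^r-z^{r-1}\|$. The memory $q_i$ is constant on a span, so $\|\rho_i^{r-1}-\rho_J\|\le2\ell_J$ for $r\in J$. By (A.4),

$$\|\nabla f(z^{r-1})\|\le\frac1N\sum_{J\ni r,\ \kappa_J\le\bar\alpha}\|\rho_J\|+\frac1N\sum_{J\ni r,\ \kappa_J>\bar\alpha}\|\rho_J\|+\frac2N\sum_{J\ni r}\ell_J .$$

Square each term, sum with weights $\hat\gamma_r$, and take expectations. The first term gives at most $P$, by Jensen's inequality and $\kappa_J=\alpha_J$. The second gives at most $8\varepsilon P/\bar\alpha\le8P$, by Lemma A.2.

For the third, let $g_r=\|z^r-z^{r-1}\|/(h\gamma_r)$. If $\gamma_r=0$, then $z$ does not move, and we set $g_r=0$. Cauchy–Schwarz in (A.3) gives $\mathbb E\sum_r\gamma_rg_r^2\le Q$. The first part of Lemma A.2, with weights $\gamma$, yields $\mathbb EN^{-1}\sum_J\ell_J^2\le8\varepsilon Q$. Its second part, with weights $\hat\gamma$, bounds the contribution by $256\varepsilon^2Q$. □

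### A.6 Stationarity and its consequences

**Proof of Theorem 1.** Let $\Gamma=\beta F_0+\varepsilon H_0+(N^{-1}+\chi\lambda)B$. Lemmas A.3–A.5 give $P+Q\le C(\Gamma+\alpha_0Q)$, where the numerical constant $C$ does not depend on $\alpha_0$. Fix $\alpha_0=\min\{1/12,1/(2C)\}$. Then $P+Q\lesssim\Gamma$, and so $W_{\hat\gamma}\lesssim\Gamma$.

Smoothness gives $\|\nabla f(x^{r-1})\|\le\|\nabla f(z^{r-1})\|+\|w^r\|$. By Lemma A.6,

$$\mathbb E\sum_r\hat\gamma_r\|\nabla f(x^{r-1})\|^2\lesssim\Gamma .$$

Given the run, line 4 returns in round $r$ with probability at most $\hat\gamma_r/\Theta$. By Lemma A.1, applied to the unfrozen run, line 14 is reached only if $\hat\tau>\tau$. Therefore

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac\Gamma\Theta+\frac{\beta F_0\tau}R .$$

Substituting $\Theta=\alpha_0\lambda T/24$ and $\varepsilon/\Theta=24\tau/R$ gives (6.1). □

**Proof of Corollary 1.** The choice of $\lambda$ gives

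$$\max\Big\{\frac{\lambda\bar\sigma^2}N,\ \chi\lambda^2\bar\sigma^2\Big\}\le\frac{\beta F_0}{\lambda T}\le\mathcal R_\chi(T).$$

If $\lambda T<216$, the origin has error at most $2\beta F_0\lesssim\mathcal R_\chi(T)$. Assume from now on that $\lambda T\ge216$, so $R\ge216\tau$.

*Check the initialization.* Each client's slow-start weights sum to one, and each weight is known before its samples are drawn. The last weight is known after round $R_0$, so we may draw its samples then. The $n_i^0$ are thus sums of orthogonal martingale differences, and they satisfy the conditions of Section A.1.

By (A.5), the squared weights, summed over jobs and averaged over clients, are at most $\min\{1,2R\hat\tau/R_0^2\}$. Assumption 1 gives $V_0\lesssim\bar\sigma^2\tau/R\le\bar\sigma^2/T$.

*Check the remaining schedule.* Treat a client with a pending empty message as absent. Treat a pending registration as started in the first remaining round. Restarting the round count increases no staleness, so the new mean staleness is at most $3\hat\tau$. Theorem 1 therefore applies with staleness $3\tau$ and horizon $R-2R_0\ge72\tau$.

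*Collect the terms.* Since $\lambda T\ge1$, we have $V_0/(N\lambda T)\lesssim\lambda\bar\sigma^2/N$ and $V_0/T\lesssim\lambda^2\bar\sigma^2$. The error is thus $O(\mathcal R_\chi(T)+\tau H_0/R)$, and $H_0\le2\beta F_0+\mathcal E_0$. □

**Proof of Corollary 2.** Let $I_i^r$ indicate participation, and let $p_i^r\ge\delta$ be its conditional mean. The recursion $\tau_i^{r+1}=1+(1-I_i^r)\tau_i^r$ gives $\sum_rI_i^r\tau_i^r\le R$. Hence

$$\delta\sum_r\tau_i^r\le R+Y_i,\qquad Y_i=\sum_r(p_i^r-I_i^r)\tau_i^r .$$

The summands of $Y_i$ are martingale differences, so $\mathbb E\sum_r\tau_i^r\le R/\delta$. By (A.5), $\mathbb EY_i^2\le\mathbb E\sum_rI_i^r(\tau_i^r)^2\le2R/\delta$.

If $\hat\tau>2/\delta$, then $N^{-1}\sum_iY_i>R$. Jensen's and Chebyshev's inequalities bound the probability of this event by $2/(\delta R)$. This is Assumption 1 with $\tau=2/\delta$.

When the slow start is used, a client misses all of rounds $R_0+1,\dots,2R_0$ with probability at most $(1-\delta)^{R_0}\le e^{-\delta R/4}$. So $H_0\le e^{-\delta R/4}(2\beta F_0+\mathcal E_0)$ in the preceding proof. □

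## B Proofs of the lower bounds

Notation introduced here is local to this appendix.

### B.1 Proof of Proposition 1

Take $f_i(x)=\frac\beta2(x-\sigma/\beta)^2$ with additive gradient noise uniform on $\{\pm\sigma\}$. All clients participate in odd rounds. In the next round, client $i$ participates with probability $1$ if its last noise $\zeta_i$ was negative, and with probability $1/2$ otherwise, using independent coins. Its indicator satisfies $\mathbb EI_i=3/4$ and $\mathbb E[I_i\zeta_i]=-\sigma/4$.

TRUSS sets $m_i=x-hg_i(x)$ for active clients and averages all memories. Put $e^r=x^r-\sigma/\beta$ and $a=1-\beta h\in[1/2,1)$. For even $r$, with fresh noises $\zeta_i'$,

$$e^{r+1}=ae^r-\frac hN\sum_i\zeta_i,\qquad e^{r+2}=\frac1N\sum_i\big[I_i(ae^{r+1}-h\zeta_i')+(1-I_i)(ae^r-h\zeta_i)\big].$$

Consequently,

$$\mathbb Ee^{r+2}=\frac{3a^2+a}4\,\mathbb Ee^r-\frac{h\sigma}4\Big(1-\frac aN\Big).$$

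This affine map has slope in $(0,1)$ and fixed point

$$-\frac\sigma{4\beta}\cdot\frac{1-a/N}{1+3a/4}\le-\frac\sigma{14\beta}.$$

Since $e^0=-\sigma/\beta$, we get $\mathbb Ee^r\le-\sigma/(14\beta)$ for even $r$, and $\mathbb Ee^r\le-\sigma/(28\beta)$ for odd $r$. Jensen's inequality finishes the proof. □

### B.2 Proof of Theorem 2

The chain and the bounded change of variables are from Carmon et al. (2020). The Bernoulli masking is from Arjevani et al. (2023), and alternating the links between clients follows Arjevani and Shamir (2015). We add a schedule that delays the informative jobs.

**The chain.** Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Xi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $v\in\mathbb R^D$, with $v_0=1$, put

$$\phi_j(v)=\Psi(-v_{j-1})\Xi(-v_j)-\Psi(v_{j-1})\Xi(v_j),\qquad F=\sum_{j=1}^D\phi_j .$$

Each link $\phi_j$ and its first two derivatives are bounded by numerical constants. Lemma 2 of Arjevani et al. (2023) gives three facts:

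- $F(0)-\inf F\le12D$.
- $\|\nabla F\|_\infty\le23$.
- If $|v_D|\le1$, some $j$ has $|v_j|\le1$ and $|\partial_jF(v)|>1$.

**The instance.** Work in $\mathbb R^{D\times d'}$, and draw $\iota_1,\dots,\iota_D$ independently and uniformly from $\{1,\dots,d'\}$. Set

$$\varrho=240\sqrt D,\qquad \gamma=(1+\|x\|^2/\varrho^2)^{-1/2},\qquad y=\gamma x,\qquad v_j=y_{j,\iota_j}.$$

Every client holds link 1 with weight $\theta_{i1}=1$. Link $j\ge2$ is held by the clients with $i\equiv j\pmod 2$, with equal weights $\theta_{ij}\le3$ chosen so that $N^{-1}\sum_i\theta_{ij}=1$. All other weights are zero. For a seed $\xi\sim\text{Bernoulli}(p)$, the oracle returns the gradient of

$$\ell_i(x;\xi)=\frac{\|x\|^2}{10}+\sum_j\theta_{ij}\phi_j(v)\Big[1+\Big(\frac\xi p-1\Big)\Gamma_j(v)\Big],\qquad \Gamma_j(v)=\Big(1-16\sum_{k\ge j}\big(|v_k|-\tfrac14\big)_+^2\Big)_+^2 .$$

The global objective is $f=F(v)+\|x\|^2/10$, with gap at most $12D$. Only link 1 is active near the origin, so $\mathcal E_0=0$.

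The map $x\mapsto y$ has Jacobian $\gamma(I-yy^\top/\varrho^2)$, of norm at most one. Its second derivative has norm at most $6/\varrho$. Each sum $\sum_j\theta_{ij}\phi_j$ has a bounded tridiagonal Hessian and gradient norm $O(\sqrt D)$. So each $f_i$ is $C_1$-smooth for a numerical constant $C_1$.

The gradient of $\phi_j\Gamma_j$ vanishes unless $|v_{j-1}|>1/2$ and $|v_k|<1/2$ for all $k\ge j$. At most one $j$ qualifies, and $\|\nabla\Gamma_j\|\le16$. The oracle variance is therefore at most $C_2(1-p)/p$ for a numerical constant $C_2$.

**Large gradients.** We claim that $|v_D|\le1$ implies $\|\nabla f(x)\|\ge1/2$. If $\|x\|\ge\varrho/2$, then $\|\nabla f(x)\|\ge\varrho/10-23\sqrt D\ge1$. Otherwise $\gamma\ge2/\sqrt5$. For the index $j$ in the third fact, the partial derivative of $f$ in coordinate $(j,\iota_j)$ then has magnitude at least

$$\gamma\Big(1-\frac{23}{480}\Big)-\frac1{5\gamma}>\frac12 .$$

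**The schedule.** Let $\tau_0=\lfloor\tau/12\rfloor$, and call the multiples of $\tau_0$ *ticks*. There are $n\asymp R/\tau$ ticks, which we group into phases of $L$ consecutive ticks.

At each tick, all idle clients start a job and draw $K$ seeds. A job is *lucky* if one of its seeds equals one. Lucky jobs arrive at the end of the phase, and other jobs arrive immediately. For $L=1$, this schedule is deterministic and $\hat\tau\le\tau_0$.

**Limiting the information.** Call $x$ *$j$-quiet* if $|v_k|<1/4$ for all $k>j$. Near such a point:

- the terms with index at most $j$ depend only on $v_1,\dots,v_j$;
- term $j+1$ equals $\theta_{i,j+1}\phi_{j+1}\xi/p$;
- later terms vanish.

The oracle's answer thus depends only on $x$, $\xi$ and $\iota_1,\dots,\iota_j$, together with $\iota_{j+1}$ when $\xi\theta_{i,j+1}\ne0$.

Give every party level 1 initially. In a phase that starts at level $j<D$, a client rises to level $j+1$ when it draws $\xi=1$ and holds link $j+1$. It cannot rise again in that phase, because it does not hold link $j+2$. Its message is withheld until the phase ends. After any phase with a lucky job, raise every party to level $j+1$.

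Fix the seeds and the algorithm's coins. This fixes the schedule and all levels. Simulate the algorithm by answering each query made at level $j$ with the formula for $j$-quiet points. By induction, a query or output at level $j$ depends only on $\iota_1,\dots,\iota_j$.

Since $\|y\|\le\varrho$, at most $16\varrho^2$ coordinates of $y$ have magnitude $1/4$ or more. Such a point therefore fails to be $j$-quiet with probability at most $16\varrho^2/d'$. Take $d'\ge32\varrho^2(NKR+1)$. With probability at least $1/2$, all queries and the output are quiet at their levels, and the simulation equals the real run. If the final level is below $D$, the output then has gradient norm at least $1/2$.

**Scaling.** Replace $\ell_i(x;\xi)$ by $(\beta a^2/C_1)\ell_i(x/a;\xi)$, where $a^2=C_1F_0/(12\beta D)$. The clients become $\beta$-smooth, the gap is at most $F_0$, and squared gradients are multiplied by $\beta F_0/(12C_1D)$. The variance is at most $\sigma^2$ if

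$$p=\min\{1,A/D\},\qquad A=\frac{C_2\beta F_0}{12C_1\sigma^2}.$$

If the final level is below $D$ with probability at least $1/2$, averaging over $\iota$ gives a fixed instance with

$$\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\beta F_0/D. \tag{B.1}$$

We apply this three times. When $\sigma=0$, take $p=1$ and use only the first case.

*The noiseless term.* Take $L=1$ and $D=n+2$. The final level is at most $n+1$, so the error is $\gtrsim\beta F_0/n$.

*The leading term.* Take $L=1$ and $D=2+\lceil\sqrt{2nNKA}\rceil$. The expected number of ticks with a lucky job is at most $nNKp\le(D-2)/2$. Markov's inequality and (B.1) give error $\gtrsim\min\{\beta F_0,\sqrt{\beta F_0\sigma^2/(NKn)}\}$.

*The adaptive term.* Let $D'=\lceil(4KAn^2)^{1/3}\rceil$. We show that the error is

$$\gtrsim\frac{\beta F_0}{D'}\asymp\min\Big\{\beta F_0,\Big(\frac{\beta F_0\sigma}{\sqrt K\,n}\Big)^{2/3}\Big\}.$$

If $D'\ge n$, the first case suffices. Otherwise take $D=D'+2$ and $L=\lceil n/D'\rceil\le2n/D'$. There are at most $D'$ phases, so the final level is below $D$. Also $L^2Kp\le1$.

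Every client starts a job at the first tick of each phase, and that job arrives within the phase. Hence $\tau_i^r\le2L\tau_0$ always. If the client had no lucky job in the last $L$ ticks before round $r$, then $\tau_i^r\le\tau_0$. Therefore

$$\mathbb E\tau_i^r\le\tau_0+LKp\cdot2L\tau_0\le\tau/4,\qquad \mathbb P(\hat\tau>\tau/2)\le1/2 .$$

To enforce the budget surely, modify the schedule as soon as the running sum of $N^{-1}\sum_i\tau_i^r$ exceeds $\tau R/2$. From that round on, all idle clients start and all messages arrive in every round. That round and the next each add at most $R$ to the sum, and each later round adds one. The total is at most $\tau R/2+3R\le\tau R$.

With probability at least $1/2$ over the seeds, the modification never takes effect, so (B.1) still holds. Taking the largest of the applicable bounds proves Theorem 2. □
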